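# Hidden Modes Are Learnable in Large Networked MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In networked Markov decision processes, the agents are often driven by a common operating mode that none of them observes. For a single agent, such a mode makes learning exponentially hard and planning intractable. We show that a large network can remove both obstacles, even when every agent has its own unknown dynamics. We assume no separation, observability, mixing or coverage. Suppose that the mode is a Markov chain with $K$ values, and that the number of agents exceeds a threshold that is polynomial in the horizon and the local problem size and logarithmic in $K$. Then polynomially many episodes suffice to find a globally near-optimal history-dependent local policy. We prove that a threshold of this kind is necessary. When the mode has few possible paths, a controller that broadcasts centroid indices reduces the problem, in polynomial time, to planning with an observed context. For agents coupled only through the mode, it matches the best local policy in fully polynomial time, although the value of that policy is NP-hard to approximate.

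## 1 Introduction

Networked MDPs model cooperative control of large systems whose components interact through a graph. Scalable learning methods use the limited speed at which influence travels, in finite spaces (Qu et al., 2022) and in continuous ones (Ren et al., 2025; Wang et al., 2026). Chikhi et al. (2026) add a global context, such as a fault or a workload regime, that affects every agent and may be unobserved. They prove near-stationarity for a Taylor critic, up to an error floor that includes the effect of the hidden context. They also observe empirically that centroids fitted to global states align with the hidden regimes. This raises the question studied here: can a network use its own size to overcome a hidden mode?

For one agent, the obstacles are well understood. The model is then a hidden-mode MDP (Choi et al., 2000), or a latent MDP if the mode is constant within an episode. Latent MDPs require a number of episodes exponential in $K$ (Kwon et al., 2021), a bound essentially attained by Kwon et al. (2024). Planning in them is PSPACE-hard (Steimle et al., 2021). Polynomial guarantees assume separated modes (Chen et al., 2024), revealing observations (Liu et al., 2022), or disclosure of the hidden state in hindsight (Lee et al., 2023). The closest result is that of Guo et al. (2023), who allow repeated observations of each hidden state of a POMDP. They show that repetition alone is insufficient, and therefore assume distinguishable states.

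A network does not supply repeated observations. In contrast to a mean-field population with a common hidden state (Bayraktar and Kara, 2026), no two agents need share a kernel, so every new agent brings new unknowns. Moreover, two modes may differ only at configurations that are hard to reach, and reaching these may require inferring the mode.

**Our contribution.** Our key observation is that the mode never has to be identified. If two models explain the joint behavior of many distant agents, their mode paths can be coupled so that most of these agents behave alike *conditionally on the paths*. By letting distant regions follow different policies in the same episode, we obtain one coupling for all the policies tried so far. Exploration can then be analyzed as if the mode were observed. This gives three results:

- global optimality among local policies from polynomially many episodes (Theorem 1);
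- an exponential lower bound for small networks (Theorem 2);
- a polynomial-time reduction to an observed context (Theorem 3), built on the centroid idea of Chikhi et al.

To our knowledge, these are the first polynomial guarantees of global optimality for networked MDPs with a hidden mode.

**Table 1.** Comparison with earlier guarantees under hidden variables.

| | Networked | Switching | Condition used | Guarantee |
|---|---|---|---|---|
| Kwon et al. (2024) | – | – | none | optimal, episodes exponential in $K$ |
| Chen et al. (2024) | – | – | separation | optimal, polynomial episodes |
| Guo et al. (2023) | – | ✓ | replays, distinguishability | optimal, polynomial episodes |
| Chikhi et al. (2026) | ✓ | ✓ | smoothness, LSTD conditioning | stationary up to a floor |
| Theorem 1 | ✓ | ✓ | enough agents | best local policy, polynomial episodes |

## 2 Problem Setting

We use an episodic form of the model of Chikhi et al. There are $N$ agents on a graph of maximum degree $\Delta$, and $\mathcal N_i^\kappa$ is the ball of radius $\kappa$ around agent $i$. Episodes have $H$ steps and start from a fixed state.

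In each episode, a hidden path $z=(z_1,\dots,z_H)\in[K]^H$ is drawn afresh from the law $\mu$ of a Markov chain, which may be time-inhomogeneous. We call $v=(i,h)$ a *node*. Its input is $x_v=(s_{j,h},a_{j,h})_{j\in\mathcal N_i^1}$ and its output is $s'_v=s_{i,h+1}$. Independently across agents,
$$s'_v\sim P_v(\cdot\mid x_v,z_h).$$
The law $\mu$ and all kernels $P_v$ are unknown. During training, the learner observes all states and chooses all actions.

The rewards $r_{i,h}(s_i,a_i)\ge0$ are known and satisfy $\sum_h\sup r_{i,h}\le1$. Mode-dependent rewards can be encoded in the next state. Let $J_i(\pi)$ be the expected return of agent $i$, and let $J=\frac1N\sum_iJ_i$.

A *local policy* chooses $a_{i,h}$ from the whole state history of $\mathcal N_i^{\kappa_\pi}$ and a private random seed. We write $\Pi$ for this class and $J^\star=\sup_{\pi\in\Pi}J(\pi)$. Local policies may therefore experiment with the mode and infer it.

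**Assumption 1 (Local spaces).** One of the following holds.

(a) Each agent has at most $S$ states, and each input $x_v$ takes at most $X\ge S$ values.

(b) Local states and actions lie in $[0,1]^{d_s}$ and $[0,1]^{d_a}$. Each kernel has a density that is $C_P$-Lipschitz in $(x,s')$ for the sup norm, where $C_P\ge1$.

The graph enters our bounds through the *light-cone volume* $V$:
$$R=H(1+\kappa_\pi),\qquad B_i=\mathcal N_i^R,\qquad V=\max_i|\mathcal N_i^{2R}|,\qquad L=VH.$$
Thus $V=1$ for a graph without edges, and $V=O(R^d)$ on a $d$-dimensional grid. Discounted problems are covered by taking $r_{i,h}=(1-\gamma)\gamma^{h-1}r_i$ with $r_i\in[0,1]$, and $H=\lceil\log(1/\varepsilon)/(1-\gamma)\rceil$. For fixed $(\gamma,\Delta,\kappa_\pi)$, $V$ is then polynomial in $1/\varepsilon$ on every graph.

The *cone* of agent $i$ is
$$C_i=\{(j,h):h\in[H],\ d_G(i,j)\le(H-h)(1+\kappa_\pi)\}.$$
It has at most $L$ nodes, and each node lies in at most $V$ cones. The return of agent $i$ is a function of the cone trajectory $\tau_i=(x_v,s'_v)_{v\in C_i}$.

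We write $\mathrm{TV}$ for total variation and $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ for squared Hellinger distance, so that $\mathrm{TV}\le d_H$.

## 3 Learning under a Hidden Switching Mode

### 3.1 Coupling the hidden modes

Given $z$, cone trajectories in disjoint balls are independent. Their joint law is therefore a mixture of products.

**Lemma 1 (Mode coupling).** *Let $Q=\sum_z\mu(z)\bigotimes_{i=1}^nQ_{i,z}$ and $Q'=\sum_{z'}\mu'(z')\bigotimes_{i=1}^nQ'_{i,z'}$ each have at most $K_{\rm path}$ components. There is a coupling $(z,z')$ of $\mu$ and $\mu'$ such that, for all $\delta\in(0,1)$,*
$$\Pr\Big[\sum_{i=1}^nd_H^2(Q_{i,z},Q'_{i,z'})>2\log\frac{K_{\rm path}}\delta\Big]\le\mathrm{TV}(Q,Q')+\delta .$$

With $K_{\rm path}=K^H$, the discrepancy per agent is of order $H\log K/n$, however similar the modes are. The lemma is in the spirit of pinning inequalities (Montanari, 2008; Raghavendra and Tan, 2012) and of learning mixtures from grouped samples (Rabani et al., 2014).

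### 3.2 Uniform policy evaluation

Lemma 1 concerns one experiment. Algorithm 1 chooses a short sequence of experiments that determines the value of every local policy.

**Theorem 1 (Polynomial sample complexity).** *Let $\varepsilon,\zeta\in(0,1/2]$ and let Assumption 1(a) hold. Suppose that, for a universal constant $C$,*
$$N\ge C\,\frac{V^3H^2X}{\varepsilon^2}\Big(H\log K+\log\frac1\varepsilon\Big)\log\frac{VHX}\varepsilon. \tag{1}$$
*Then Algorithm 1 uses*
$$\widetilde O\Big(\frac{V^5H^5X^3SK}{\varepsilon^5}+\frac{V^2H^2XK^2}{\varepsilon^3}\Big)$$
*episodes, where the hidden logarithms do not involve $N$. With probability at least $1-\zeta$, its estimates satisfy*
$$\frac1N\sum_{i=1}^N\sup_{\pi\in\Pi}\big|\widehat J_i(\pi)-J_i(\pi)\big|\le\varepsilon. \tag{2}$$
*Under Assumption 1(b), (1) implies (2) with $X=\lceil21C_PL/\varepsilon\rceil^{(\Delta+1)(d_s+d_a)}$. The number of episodes is then polynomial in $(V,H,K,C_P,1/\varepsilon,\log(1/\zeta))$ for fixed $(\Delta,d_s,d_a)$.*

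By (2), maximizing $\frac1N\sum_i\widehat J_i$ over $\Pi$, or over any subclass, loses at most $2\varepsilon$ relative to the global optimum of that class. The resulting policy needs no global communication. The exploration does not use the rewards.

### 3.3 A large network is necessary

**Theorem 2 (Small networks remain hard).** *Let $K\ge4$, $1\le V\le N$ and $0<\varepsilon\le1/8$, and suppose that*
$$\lambda:=H\min\Big\{1,\frac{V\lfloor\log_4K\rfloor}{8\varepsilon N}\Big\}\ge5 .$$
*There is a family of models with $N$ agents, at most $K$ modes, light-cone volume $V$, degree at most two, and binary states and actions, with the following property. Every algorithm that uses fewer than $2^{\lambda-5}$ episodes has $\mathbb E[J^\star-J(\widehat\pi)]\ge\varepsilon$ on some member of the family. This holds even if $\widehat\pi$ may be centralized.*

Hence learning from $2\le n_{\rm ep}\le2^{H-6}$ episodes requires
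$$N=\Omega\Big(\frac{VH\log K}{\varepsilon\log n_{\rm ep}}\Big).$$
The threshold (1) must therefore grow polynomially in each of $V$, $H$ and $1/\varepsilon$. The case $V=N$ shows that the benchmark cannot be replaced by the centralized optimum, however large the network is.

## 4 Centroid Broadcasts and Policy Optimization

Theorem 1 is statistical, and optimization over $\Pi$ stays hard for every $N$. To see this, take identical isolated agents, and let a static mode be a uniformly random clause of a 3-CNF formula. Action $h$ assigns variable $h$. The state moves permanently from $0$ to $1$ once the clause is satisfied, and the final state is the reward. Only the actions along the all-zero history matter, so $J^\star$ is the largest satisfiable fraction of clauses. Approximating it within $1/20$ is NP-hard (Håstad, 2001).

We bypass this obstacle with a small amount of communication. A *broadcast policy* is a local policy whose actions at step $h$ may also depend on public signals $b_1,\dots,b_{h-1}$.

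An *observed-context problem* consists of a list of signal sequences, of which one is drawn uniformly. The local kernels and rewards at step $h$ are known functions of $b_{\le h}$, and $b_h$ is announced after step $h$. This is a known networked MDP with the observed context $b_{<h}$. A *planner* returns an optimal broadcast policy for such a problem, with default actions for signals outside the list.

**Theorem 3 (Removing the hidden mode in polynomial time).** *Let $\varepsilon\in(0,1/2]$ and let Assumption 1(a) hold. Let $\mu$ be any law supported on at most $K_{\rm path}$ unknown paths. There is a universal polynomial $p=p(V,H,X,1/\varepsilon)$ such that, if $N\ge p\log^6(2K_{\rm path})$, Algorithm 2 returns a controller $\widehat\pi$ with*
$$\mathbb E\,J(\widehat\pi)\ge J^\star-\varepsilon .$$
*The algorithm uses at most $pK_{\rm path}$ episodes, $O(L^2X/\varepsilon)$ planner calls, and $\mathrm{poly}(N,p,K_{\rm path})$ further arithmetic operations. At each step, the controller samples at most $p\log^3(2K_{\rm path})$ agents and broadcasts at most $p\log(2K_{\rm path})$ bits.*

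A static mode has $K_{\rm path}\le K$, and a mode that switches at most $k$ times has $K_{\rm path}\le(HK)^{k+1}$. In a discounted problem with fixed $K$ and $\gamma$, $K^H$ is polynomial in $1/\varepsilon$.

**Corollary 1 (Latent MDPs with a shared context).** *In the setting of Theorem 3, suppose that each kernel depends only on the mode and on the agent's own state and action. Then Algorithm 2 runs in polynomial time, including the planner calls.*

In particular, consider $\mathrm{poly}(H,X,1/\varepsilon,\log K)$ arbitrary latent MDPs that share their context. In polynomial time, one can learn to control them as well, on average, as their individually optimal history-dependent policies. There is no conflict with NP-hardness: the controller pools information across agents and never computes $J^\star$.

## 5 Algorithms and Complexity

### 5.1 Mixed-policy elimination

Set
$$\delta=\frac\varepsilon{21},\quad T=\Big\lceil\frac{2LX}\delta\Big\rceil,\quad\Lambda=\log\frac{K^H}\delta,\quad n_0=\Big\lceil\frac{16L^2X\Lambda\log T}{\delta^2}\Big\rceil .$$
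Condition (1) gives $N\ge Vn_0$.

Join two agents if their balls $B_i$ intersect. This graph has maximum degree less than $V$, so it has a proper $V$-coloring whose class sizes differ by at most one (Hajnal and Szemerédi, 1970). Split each class into groups $I$ of size $n\in[n_0,2n_0)$. Groups of one color run in parallel, and the colors run in sequence.

Each group uses a finite class $\mathcal M$ of candidate models, formed as follows.

- The initial law and each transition row of the mode chain range over a $\delta/(2H)$-net in total variation.
- For $v\in\bigcup_{i\in I}C_i$ and $k\in[K]$, the kernel $P_v(\cdot\mid\cdot,k)$ ranges over a $\delta/(2nL)$-net in the metric $\sup_x\mathrm{TV}$. The net is chosen among the kernels allowed by Assumption 1.

Let $\mathsf P_i^{M,\pi}$ be the law of $\tau_i$ in model $M$, and put
$$\operatorname{dist}(M,M')=\frac1n\sum_{i\in I}\sup_{\pi\in\Pi}\mathrm{TV}\big(\mathsf P_i^{M,\pi},\mathsf P_i^{M',\pi}\big),\qquad m=\Big\lceil\frac1{\delta^2}\log\frac{2T|\mathcal M|^2}{\delta\zeta}\Big\rceil .$$

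**Algorithm 1 (for one group $I$).** Start with $\mathcal M_1=\mathcal M$. For $t=1,\dots,T$:

1. Let $w_t$ be the diameter of $\mathcal M_t$. Choose $M,M'\in\mathcal M_t$ and local policies $(\pi_i^t)_{i\in I}$ such that $\frac1n\sum_i\mathrm{TV}(\mathsf P_i^{M,\pi_i^t},\mathsf P_i^{M',\pi_i^t})\ge w_t-\delta$.
2. Run $m$ episodes of the following experiment. Each $i\in I$ independently draws $j_i$ uniformly from $[t]$, and the agents of $B_i$ follow $\pi_i^{j_i}$. Let $Q_t^M$ denote the law of $(j_i,\tau_i)_{i\in I}$ in model $M$.
3. Keep $M$ in $\mathcal M_{t+1}$ if $Q_t^M(F)$ is within $2\delta$ of the empirical frequency of $F$, for every set $F=\{dQ_t^{M_1}>dQ_t^{M_2}\}$ with $M_1,M_2\in\mathcal M$.

Return the values $\widehat J_i$ of any model in $\mathcal M_T$. If the candidate set becomes empty, return zero.

Step 1 follows the disagreement principle used by Kwon et al. (2024), and step 3 is the test of Yatracos (1985). The independent draws in step 2 are what make Lemma 1 apply to all past policies at once.

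### 5.2 Centroid broadcasts

Here, and in the proof of Theorem 3, the parameters are
$$T=\Big\lceil\frac{12L^2X}\varepsilon\Big\rceil,\quad\beta=\Big(\frac\varepsilon{200L^2TX}\Big)^2,\quad m=\Big\lceil\frac{K_{\rm path}}{\beta^2}\Big\rceil,$$
$$\sigma=\frac\beta{1+\log m},\quad\delta=\frac{\beta^2\sigma}{TH},\quad n=\Big\lceil\frac1{\delta^2}\log\frac{mTH}\beta\Big\rceil .$$
We require $N\ge VT^2n^2/\beta^2$.

Encode step $h$ of an episode as an array $Y_h$ whose $i$th block is the one-hot vector of $(x_{i,h},s_{i,h+1})$. Arrays carry the inner product $\langle Y,Y'\rangle=\frac1N\sum_i\langle Y_i,Y'_i\rangle$ and its norm $\|\cdot\|$.

Round $j$ of the algorithm stores a broadcast policy $\pi^j$. For each $h$, it also stores reference arrays $Y_h^{j,1},\dots,Y_h^{j,m}$ and a decoder $\psi_h^j:\mathbb R^m\to[m]$. The *profile* of an array $u$ is
$$\Phi_h^j(u)=\big(\langle u,Y_h^{j,e}\rangle\big)_{e\in[m]} .$$

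To run *panel $j$* in an episode, draw $n$ centers independently and uniformly from the agents, and let their balls follow $\pi^j$. Overlaps are resolved arbitrarily. The panel's *reading* at step $h$ is the vector whose $e$th entry is the fraction of centers whose transition agrees with $Y_h^{j,e}$. The decoder $\psi_h^j$ maps this reading to a label, which is broadcast. Policy $\pi^j$ uses only the labels of panels $1,\dots,j-1$.

**Algorithm 2.** For $t=1,\dots,T$, with panels $1,\dots,t-1$ running in every episode:

1. *Model.* Given labels $(k_h^j)_{j<t,\,h\le H}$, let $\widehat D_v(x,s')$, for $v=(i,h)$, be the $i$th block of $\sum_{j<t}\widehat q_h^{\,j}(k_h^j)$. The centroids $\widehat q$ come from step 5. Call $x$ *known* at $v$ if $\widehat D_v(x):=\sum_{s'}\widehat D_v(x,s')\ge1$. At known inputs, use the kernel $\widehat D_v(x,\cdot)/\widehat D_v(x)$. At the others, use the uniform kernel and add a reward bonus $V$.
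2. *Plan.* Record the label sequences of $m$ episodes. Call the planner on this list, with the model of step 1, to obtain $\pi^t$.
3. *References.* Run $m$ episodes in which all agents outside the panel balls follow $\pi^t$. Store their arrays $Y_h^{t,e}$.
4. *Decoders.* Run $m$ episodes with panel $t$ added, and call its readings $c_{h,1},\dots,c_{h,m}$. Draw independent exponential variables $E_{h,k}$ of mean $\sigma$, and set
$$\psi_h^t(y)=\arg\min_k\big(\|y-c_{h,k}\|_\infty-E_{h,k}\big).$$
5. *Centroids.* Let $\widehat q_h^{\,t}(k)$ minimize $\|\Phi_h^t(u)-c_{h,k}\|_\infty$ over the convex hull of the references $Y_h^{t,e}$.

Draw $t$ uniformly from $[T]$, and return $\pi^t$ together with panels $1,\dots,t-1$.

The algorithm uses $3Tm$ episodes and solves $THm$ linear programs with $O(m)$ variables and constraints. The controller samples at most $Tn$ agents and broadcasts at most $T\lceil\log_2m\rceil$ bits per step. These are the resource bounds of Theorem 3.

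The bonus follows R-max (Brafman and Tennenholtz, 2002), and the exponential shifts are due to Miller et al. (2013). Comparing episodes through their similarities to other episodes resembles neighborhood smoothing (Zhang et al., 2017).

## 6 Conclusion and limitations

A hidden mode shared by enough agents costs only polynomially many episodes, whatever its effect on their dynamics. When it has few paths, it also costs only polynomial time beyond planning with an observed context.

Several limitations remain. Both algorithms are model-based and use resets. Theorems 1 and 2 leave a polynomial gap in the required number of agents, and the exponents in Theorem 3 are large. Algorithm 1 is not computationally efficient, and Theorem 3 needs a planner when agents interact physically. Unbounded systems such as switched LQR fall outside Assumption 1.

## Appendix A. Proofs of the main-text results

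**Overview.** Section A.1 collects three standard tools and proves Lemma 1. Sections A.2–A.4 prove Theorems 1–3 and Corollary 1.

**Conditioning convention.** Statements about a batch of episodes are conditional on all earlier training, so the episodes of the batch are independent. We realize each output $s'_v$ as a function of $(x_v,z_h)$ and an independent noise variable.

### A.1 Finite propagation and mode coupling

**Lemma A.1 (Finite propagation).** *Suppose that the agents of $B_i$ follow a local policy. The part of $\tau_i$ up to step $h$ is then determined by $z$ and by the noise variables, seeds and decision rules of $B_i$ up to step $h$. In particular, cone trajectories in disjoint balls are independent given $z$.*

*Proof.* The input of a node $(j,h)\in C_i$ is determined by the seeds and rules of $\mathcal N_j^1\subseteq B_i$, and by the state history of $\mathcal N_j^{1+\kappa_\pi}$. These states are initial states or outputs of earlier nodes of $C_i$. Induct on $h$. ∎

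**Lemma A.2 (Comparing kernels).** *Let $\mathsf P,\mathsf P'$ be the laws of $\tau_i$ under one local policy and two families of kernels $p_v(x),p'_v(x)$ without a hidden mode. Put $\epsilon_v(x)=\mathrm{TV}(p_v(x),p'_v(x))$. Then*
$$\text{(a) }\ \mathrm{TV}(\mathsf P,\mathsf P')\le\sum_{v\in C_i}\mathbb E_{\mathsf P}\,\epsilon_v(x_v),\qquad\text{(b) }\ \mathbb E_{\mathsf P}\,\epsilon_v(x_v)^2\le4d_H^2(\mathsf P,\mathsf P')\ \text{ for }v\in C_i .$$

*Proof.* For (a), use the same seeds, process the nodes in time order, and couple the outputs maximally while the trajectories agree. The first disagreement occurs at $v$ with probability at most $\mathbb E_{\mathsf P}\epsilon_v(x_v)$.

For (b), let $\rho,\rho'$ be the two laws of $x_v$. The triangle inequality and data processing give
$$d_H(\rho\otimes p_v,\rho\otimes p'_v)\le d_H(\rho\otimes p_v,\rho'\otimes p'_v)+d_H(\rho',\rho)\le2d_H(\mathsf P,\mathsf P').$$
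The square of the left side is $\mathbb E_\rho\,d_H^2(p_v(x),p'_v(x))\ge\mathbb E_\rho\,\epsilon_v(x)^2$. ∎

**Lemma A.3 (Counting; compare Xie et al., 2023).** *Let $d_1,\dots,d_T\in[0,1]$ and $D_t=\sum_{j<t}d_j$. Then*
$$\sum_{t:D_t<1}d_t\le2,\qquad\sum_{t:D_t\ge1}\frac{d_t^2}{D_t}\le2\log T .$$

*Proof.* The first sum equals $D_t+d_t$ for the last $t$ with $D_t<1$. If $D_t\ge1$, then $d_t^2/D_t\le d_t/D_t\le2\log(D_{t+1}/D_t)$. These bounds telescope, and $D_{T+1}\le T$. ∎

**Proof of Lemma 1.** Write $q,q',q_z,q'_{z'}$ for the densities of the mixtures and of their components. Couple $O\sim Q$ and $O'\sim Q'$ maximally. Given these, draw $z$ and $z'$ independently from their respective posteriors. Their marginal laws are $\mu$ and $\mu'$, and
$$\Pr[z,z',O=O']=\int\min(q,q')\,\frac{\mu(z)q_z}{q}\,\frac{\mu'(z')q'_{z'}}{q'} .$$
Bound $\min(q,q')$ by $\sqrt{qq'}$, and each posterior probability by its square root. The integral is then at most
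$$\sqrt{\mu(z)\mu'(z')}\int\sqrt{q_zq'_{z'}}=\sqrt{\mu(z)\mu'(z')}\prod_i\Big(1-\tfrac12d_H^2(Q_{i,z},Q'_{i,z'})\Big).$$
If $\sum_id_H^2(Q_{i,z},Q'_{i,z'})>2\log(K_{\rm path}/\delta)$, the product is at most $\delta/K_{\rm path}$. By Cauchy–Schwarz, $\sum_{z,z'}\sqrt{\mu(z)\mu'(z')}\le K_{\rm path}$. Such pairs therefore contribute at most $\delta$ on $\{O=O'\}$. Finally, $\Pr[O\ne O']=\mathrm{TV}(Q,Q')$. ∎

### A.2 Finite-sample analysis of mixed-policy elimination

**Proof of Theorem 1.** Fix a group $I$.

**Step 1: surviving models.** Round the true model to the nets, and call the result $M^\circ\in\mathcal M$. Couple the two mode chains, and then the at most $nL$ transitions. This shows that, under any local policies, the law of $(\tau_i)_{i\in I}$ in $M^\circ$ is within total variation $\delta$ of the true law.

By Hoeffding's inequality, with probability at least $1-\delta\zeta$, all empirical frequencies in step 3 are within $\delta$ of their true probabilities. Work on this event. Then $M^\circ$ is never eliminated. Testing the set $\{dQ_t^M>dQ_t^{M^\circ}\}$ gives
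$$\mathrm{TV}(Q_t^M,Q_t^{M^\circ})\le4\delta\qquad\text{for all }M\in\mathcal M_{t+1}. \tag{3}$$

**Step 2: one coupling for all past policies.** Fix $t$. By the triangle inequality, one of the two models chosen in round $t$, say $M$, satisfies
$$\frac{w_t-\delta}2\le\frac1n\sum_i\mathrm{TV}\big(\mathsf P_i^{M^\circ,\pi_i^t},\mathsf P_i^{M,\pi_i^t}\big). \tag{4}$$
Let $\mathsf P^{\circ,j}_{i,z}$ and $\mathsf P^j_{i,z'}$ be the laws of $\tau_i$ under $\pi_i^j$, in $M^\circ$ given $z$ and in $M$ given $z'$, respectively.

For $t\ge2$, the pairs $(j_i,\tau_i)$ in experiment $t-1$ are independent given the path. Since $j_i$ is recorded, the squared Hellinger distance between the two laws of pair $i$ is $\frac1{t-1}\sum_{j<t}d_H^2(\mathsf P^{\circ,j}_{i,z},\mathsf P^j_{i,z'})$. By (3) and Lemma 1, there is a coupling of the paths such that, with probability at least $1-5\delta$,
$$\frac1n\sum_i\sum_{j<t}d_H^2\big(\mathsf P^{\circ,j}_{i,z},\mathsf P^j_{i,z'}\big)\le\frac{2T\Lambda}n. \tag{5}$$
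For $t=1$, (5) holds under any coupling.

**Step 3: transfer to the new policy.** Partition each input space into at most $X$ cells, on each of which every candidate kernel varies by at most $\delta/L$ in total variation. Use singletons under Assumption 1(a), and cubes of side at most $\delta/(C_PL)$ under Assumption 1(b).

Fix $(z,z')$. For $v=(l,h)\in C_i$ and a cell $c$, define
$$d_j(v,c)=\mathsf P^{\circ,j}_{i,z}[x_v\in c],\qquad D_t=\sum_{j<t}d_j,$$
$$e(v,c)=\inf_{x\in c}\mathrm{TV}\big(P_v^{M^\circ}(\cdot\mid x,z_h),P_v^M(\cdot\mid x,z'_h)\big).$$
Everywhere on $c$, the distance between these two kernels is at most $e(v,c)+2\delta/L$.

Write $[f]=\frac1n\sum_{i\in I}\sum_{v\in C_i}\sum_cf(v,c)$, and put
$$A_t(z)=\big[d_t\mathbf 1\{D_t<1\}\big],\qquad G_t(z)=\big[\mathbf 1\{D_t\ge1\}\,d_t^2/D_t\big].$$
When (5) holds, Lemma A.2(b) gives $[D_te^2]\le8LT\Lambda/n$. Lemma A.2(a), the bound $e\le1$ and Cauchy–Schwarz then give
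$$\frac1n\sum_i\mathrm{TV}\big(\mathsf P^{\circ,t}_{i,z},\mathsf P^t_{i,z'}\big)\le2\delta+[d_te]\le2\delta+A_t(z)+\sqrt{G_t(z)\,\frac{8LT\Lambda}n}.$$
Average over the coupling, and use (4) and the convexity of total variation:
$$\frac{w_t-\delta}2\le7\delta+\mathbb EA_t+\sqrt{\mathbb EG_t\,\frac{8LT\Lambda}n}. \tag{6}$$

**Step 4: summation.** The model $M$ and the coupling change with $t$. However, $A_t$ and $G_t$ depend only on $z$, whose law is always the mode law of $M^\circ$. For each fixed $z$, Lemma A.3 gives
$$\sum_tA_t(z)\le2LX,\qquad\sum_tG_t(z)\le2LX\log T .$$
The diameters $w_t$ are nonincreasing. Averaging (6) over $t$ and applying Jensen's inequality therefore yields
$$\frac{w_T-\delta}2\le7\delta+\frac{2LX}T+\sqrt{\frac{16L^2X\Lambda\log T}n}\le9\delta .$$
The returned model is thus within distance $19\delta$ of $M^\circ$, and within $20\delta$ of the truth. Returns lie in $[0,1]$, so the error in (2), averaged over $I$, is at most $20\delta$.

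Each group fails with probability at most $\delta\zeta$. By Markov's inequality, with probability at least $1-\zeta$, the failed groups contain at most $\delta N$ agents. The total error is then at most $21\delta=\varepsilon$.

**Step 5: episodes.** The algorithm uses at most $VT\max_Im$ episodes. Under Assumption 1(a), $\log|\mathcal M|=\widetilde O(nLKXS+HK^2)$ and $n=\widetilde O(L^2XH/\varepsilon^2)$, which gives the stated count.

Under Assumption 1(b), the densities are bounded by $2C_P$. The $C_P$-Lipschitz functions on $[0,1]^d$ with this bound have sup-norm entropy $O_d((C_P/\eta)^d)$ at scale $\eta\le1$ (Kolmogorov and Tikhomirov, 1959). Hence $\log|\mathcal M|$ is again polynomial. ∎

### A.3 Lower bound

**Proof of Theorem 2.** The construction combines a combination lock (Krishnamurthy et al., 2016) with a hidden parity (Mossel and Roch, 2005).

**Step 1: construction.** Put
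$$g=\lfloor\log_4K\rfloor,\qquad k=\lceil4\varepsilon N/V\rceil,\qquad w=\lceil k/g\rceil,\qquad\ell=\lfloor H/w\rfloor-2 .$$
Either $k=1$ or $k\le8\varepsilon N/V$, so $kV\le N$. Similarly, $w=\lceil4\varepsilon N/(Vg)\rceil\le\max\{1,8\varepsilon N/(Vg)\}$. Hence $H/w\ge\lambda$ and $\ell-2\ge\lambda-5\ge0$.

The graph consists of $k$ paths with $V$ vertices each, together with isolated agents that receive no reward. Take $\kappa_\pi=V$, and designate a root in each path. The mode is $z_h=(u_{h-1},u_h)$, where the $u_h$ are independent and uniform in $\{0,1\}^g$. This is a Markov chain with $4^g\le K$ values.

Choose $w$ disjoint time windows of length $\ell+2$. Give each path its own pair consisting of a window and a coordinate in $[g]$. For one path, number the steps of its window from $1$, and now let $u_h$ denote the bits of its coordinate. The path has a secret $\theta\in\{0,1\}^\ell$ and evolves as follows.

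- At step $h\le\ell$, if the root plays $\theta_h$, its state $s$ becomes $u_1$ when $h=1$, and $s\oplus u_{h-1}\oplus u_h$ when $h>1$. Otherwise, its state becomes a fresh uniform bit.
- At step $\ell+1$, each agent of the path moves to state $1$ exactly when its action equals $u_\ell$.
- At step $\ell+2$, each agent of the path receives its state as reward.

All other transitions go to $0$, and all other rewards vanish. If the root plays $\theta$, its state at step $\ell+1$ is $u_\ell$, which every agent of the path can copy. Thus $J^\star=kV/N\ge4\varepsilon$.

**Step 2: indistinguishability.** Draw the secrets independently and uniformly, and fix one path. Each of the $\ell$ new root states is uniform given the observed past, because it involves a fresh bit.

Suppose that the root's actions differ from $\theta$, and let $j$ be the last wrong step. Flipping $u_j,\dots,u_\ell$ preserves probabilities and leaves the observed history before step $\ell+1$ unchanged. So $u_\ell$ is uniform given that history. Later observations involve these bits only through $u_\ell$.

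Consider the null model in which these $\ell$ root states and $u_\ell$ are independent uniform bits. By the above, the two models can be coupled to agree until the root first plays all of $\theta$ in one episode.

In the null model, the observations are independent of $\theta$, and each agent of the path has expected return $1/2$. The probability that $\theta$ is played in one of the $n_{\rm ep}$ training episodes, or in one test episode, is at most $(n_{\rm ep}+1)2^{-\ell}$. This is at most $1/4$, since $n_{\rm ep}<2^{\ell-2}$.

Each agent of a path therefore has expected test return at most $3/4$. The expected gap, averaged over the secrets, is at least $kV/(4N)\ge\varepsilon$. ∎

### A.4 End-to-end analysis of centroid broadcasts

We compare the algorithm with idealized episodes in which the labels are functions of the path. These are defined recursively, given the training data.

In *ideal episode $t$*, all agents follow $\pi^t$ and receive the labels $k_h^j(z)$, $j<t$. Let $q_{z,h}^t$ be the mean of $Y_h$ in this episode given $z$, and set
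$$k_h^t(z)=\psi_h^t\big(\Phi_h^t(q_{z,h}^t)\big).$$
For fixed $z$, an ideal episode runs a local policy. Unless stated otherwise, expectations below are over the training and a fresh $z\sim\mu$. Note that $\beta\le1/7$.

Run a real episode and the ideal ones with the same path, noise and seeds. The real episode *fails* if one of the following occurs.

(i) Two panel balls intersect.

(ii) For some active panel $j$ and some $h$, the reading of its centers in ideal episode $j$ differs from $\Phi_h^j(q_{z,h}^j)$ by more than $\delta$ in sup norm.

(iii) For some decoder $\psi_h^j$ in use, the two smallest scores in its definition at $y=\Phi_h^j(q_{z,h}^j)$ differ by at most $2\delta$.

**Lemma A.4 (Exact decoding).** *Each episode fails with probability at most $5\beta^2$. If it does not fail, all labels equal $k_h^j(z)$ and all readings equal their ideal values. If, in addition, the agents outside the panels follow $\pi^t$, then all but $\beta^2N$ agents have the same cone trajectory as in ideal episode $t$.*

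*Proof.* Event (i) has probability at most $(Tn)^2V/N\le\beta^2$.

Fix $z$ and the training data. Outside (i), the trajectories of the centers are independent given the centers, by Lemma A.1. Restricted to this event, the centers of panel $j$ and their ideal trajectories have the same law as independent draws of a uniform agent and its trajectory. Each such draw agrees with $Y_h^{j,e}$ with probability $\langle q_{z,h}^j,Y_h^{j,e}\rangle$. By Hoeffding's inequality, (ii) occurs without (i) with probability at most $2THm\,e^{-2n\delta^2}\le2\beta^2$.

For (iii), the point $y$ is determined before the shifts of round $j$ are drawn. Given the other shifts, index $k$ wins if $E_{h,k}$ exceeds a threshold $\theta_k$. It wins by more than $2\delta$ if $E_{h,k}>\theta_k+2\delta$. The second event has at least $e^{-2\delta/\sigma}$ times the probability of the first. Summing over $k$, the margin exceeds $2\delta$ with probability at least $1-2\delta/\sigma$. So (iii) has probability at most $2TH\delta/\sigma=2\beta^2$.

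Now suppose that the episode does not fail, and that the labels before step $h$ are ideal. By Lemma A.1, the centers of panel $j$ make the same transitions at step $h$ as in ideal episode $j$. Their reading is within $\delta$ of $\Phi_h^j(q_{z,h}^j)$, so each score moves by at most $\delta$. The label at step $h$ is therefore ideal, and the claim follows by induction.

Finally, at most $TnV\le\beta^2N$ agents have a ball that meets a panel ball. Lemma A.1 applies to all the others. ∎

The failure probability does not depend on the quality of the references or centroids. This is why errors do not compound across rounds.

**Lemma A.5 (Centroid accuracy).** *Write $|u|_1=\frac1N\sum_i\|u_i\|_1$. For every $t$ and $h$,*
$$\mathbb E\,\big|\widehat q_h^{\,t}(k_h^t(z))-q_{z,h}^t\big|_1\le\alpha:=11X\sqrt\beta .$$

*Proof.* Drop the indices $t$ and $h$, and let $\mathcal C$ be the convex hull of the references. For $u,u'\in\mathcal C$,
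$$\|u-u'\|^2=\langle u-u',u\rangle-\langle u-u',u'\rangle\le2\|\Phi(u)-\Phi(u')\|_\infty. \tag{7}$$
Let $\bar u$ be the point of $\mathcal C$ nearest to $q_z$, and put
$$a=\|\bar u-q_z\|\le\sqrt2,\qquad g=\|c_{k(z)}-\Phi(q_z)\|_\infty .$$
References have norm one, so $\|\Phi(\bar u)-c_{k(z)}\|_\infty\le a+g$. By its definition, $\widehat q(k(z))$ satisfies the same bound. Applying (7) to these two points gives
$$\|\widehat q(k(z))-q_z\|\le a+2\sqrt{a+g}\le4\sqrt{a+g}. \tag{8}$$

To bound $a$, let $n_z$ be the number of reference episodes with path $z$. If $n_z\ge1$, the average of their ideal arrays is at expected distance at most $n_z^{-1/2}\le\sqrt{2/(n_z+1)}$ from $q_z$. If $n_z=0$, the last expression bounds $a$ directly. By Lemma A.4, a real reference is at squared distance at most $2(\mathbf 1\{\text{failure}\}+\beta^2)$ from its ideal array.

Since $n_z$ is binomial, $\sum_z\mu(z)\,\mathbb E[1/(n_z+1)]\le K_{\rm path}/m\le\beta^2$. The failure probability given the path $z$, averaged over $z$ and the training, is at most $5\beta^2$. Jensen's inequality gives
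$$\mathbb Ea\le\sqrt{2\beta^2}+\sqrt{12\beta^2}\le5\beta .$$

To bound $g$, the definition of the decoder gives
$$g\le\min_k\|c_k-\Phi(q_z)\|_\infty+\max_kE_k .$$
The minimum is always at most $1$. It is at most $\delta$ if some episode of step 4 has path $z$ and the first such episode does not fail. No such episode exists with probability $\sum_z\mu(z)(1-\mu(z))^m\le K_{\rm path}/m\le\beta^2$. The first one exists and fails with probability at most $5\beta^2$. Also, $\mathbb E\max_kE_k\le\sigma(1+\log m)=\beta$. Hence
$$\mathbb Eg\le\delta+6\beta^2+\beta\le2\beta .$$

Each block has at most $X^2$ entries, so $|u|_1\le X\|u\|$. Now (8) gives the bound $4X\sqrt{7\beta}\le\alpha$. ∎

**Proof of Theorem 3.**

**Step 1: known inputs are accurate.** Fix a round $t$ and a path $z$, and form the model of step 1 from the ideal labels. Call its kernels $\widehat P_v$. For $v=(i,h)$, let $D_v$ be the $i$th block of $\sum_{j<t}q_{z,h}^j$, and put
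$$\xi_v=\|\widehat D_v-D_v\|_1,\qquad\xi=\frac1N\sum_v\xi_v .$$
Lemma A.5 gives $\mathbb E\xi\le HT\alpha$.

We have $D_v(x,s')=D_v(x)P_v(s'\mid x,z_h)$. For known $x$, this implies
$$\widehat D_v(x)\,\big\|\widehat P_v(\cdot\mid x)-P_v(\cdot\mid x,z_h)\big\|_1\le\|\widehat D_v(x,\cdot)-D_v(x,\cdot)\|_1+|\widehat D_v(x)-D_v(x)|\le2\xi_v .$$
Since $\widehat D_v(x)\ge1$ at known inputs, every $x$ satisfies
$$\mathrm{TV}\big(\widehat P_v(\cdot\mid x),P_v(\cdot\mid x,z_h)\big)\le\xi_v+\mathbf 1\{x\text{ is unknown at }v\}. \tag{9}$$

**Step 2: optimism.** Run a broadcast policy with the ideal labels. Under the true kernels given $z$, let $J_z$ be its value and let $U_z=\frac1N\sum_v\Pr[x_v\text{ is unknown}]$. Define $\widehat J_z$ and $\widehat U_z$ in the same way under $\widehat P$.

Each node lies in at most $V$ cones, and Lemma A.2(a) can be applied with either model as $\mathsf P$. By (9), the total variation between the two laws of $\tau_i$, averaged over $i$, is at most $V(\xi+\min\{U_z,\widehat U_z\})$. The return of agent $i$ and its number of unknown inputs are functions of $\tau_i$, with values in $[0,1]$ and $[0,H]$. Therefore
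$$|J_z-\widehat J_z|\le V\big(\xi+\min\{U_z,\widehat U_z\}\big),\qquad\widehat U_z\le U_z+L(\xi+U_z).$$
The planner's objective for these labels is $W_z=\widehat J_z+V\widehat U_z$. It satisfies
$$J_z-V\xi\le W_z\le J_z+3VL(\xi+U_z). \tag{10}$$

Let $\nu$ be the total variation between the empirical law of the label sequences in step 2 and the law of the ideal sequence. The latter has at most $K_{\rm path}$ atoms. By Lemma A.4,
$$\mathbb E\nu\le5\beta^2+\tfrac12\sqrt{K_{\rm path}/m}\le2\beta .$$
For every label sequence, the objective lies in $[0,2L]$. So $\pi^t$ maximizes $\sum_z\mu(z)W_z$ over broadcast policies up to $4L\nu$. Apply the left side of (10) to the policies in $\Pi$, and the right side to $\pi^t$:
$$J^\star-\mathbb EJ_z(\pi^t)\le3VL\,\mathbb EU_z(\pi^t)+4VL\cdot HT\alpha+8L\beta. \tag{11}$$

**Step 3: few visits to unknown inputs.** The quantity $U_z(\pi^t)$ is the mass that the arrays $q_{z,h}^t$ give to inputs with $\widehat D_v(x)<1$ in round $t$, summed over $h$ and averaged over agents. Replacing $q_{z,h}^t$ by $\widehat q_h^{\,t}(k_h^t(z))$ changes it by at most $H\alpha$ in expectation.

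The blocks of these centroids are probability vectors, and they are exactly the increments of $\widehat D_v$ from round $t$ to round $t+1$. Applying Lemma A.3 to each pair $(v,x)$ gives
$$\frac1T\sum_t\mathbb EU_z(\pi^t)\le\frac{2HX}T+H\alpha .$$

**Step 4: conclusion.** By Lemma A.4, running $\pi^t$ with real panels instead of ideal labels loses at most $6\beta^2$ in expected value. Averaging (11) over $t$ and using $VH=L$,
$$J^\star-\mathbb EJ(\widehat\pi)\le\frac{6L^2X}T+7L^2T\alpha+14L\beta\le\frac\varepsilon2+\frac{77\varepsilon}{200}+\frac{14\varepsilon}{200}<\varepsilon .$$
The resource bounds were counted in Section 5.2. ∎

**Proof of Corollary 1.** Take $x_{i,h}=(s_{i,h},a_{i,h})$ throughout. The proof of Theorem 3 is unchanged, and the estimated kernels and bonuses now involve one agent each.

In an observed-context problem, the transitions before step $h$ depend on the signal sequence only through $b_{<h}$. Given $b_{<h}$, the state history therefore carries no information about later signals. Each agent thus faces an ordinary MDP with state $(s_{i,h},b_{<h})$, which takes at most $Sm$ values at each step. The objective is the average of the values of these MDPs. Backward induction for each agent implements the planner in polynomial time. ∎
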